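# Finding Super-spreaders in SIS Epidemics: A Proof by Round Trips

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Susceptible-Infected-Susceptible (SIS) epidemic, a vertex with many contacts is re-infected almost as soon as it recovers. Sridhar and Ghosh used this effect to find super-spreaders in an unknown $n$-vertex network. They showed that $K>2/\alpha$ re-infections separate vertices of degree at least $n^\alpha$ from vertices of degree $n^{o(1)}$. Their proof tracks the number of infected neighbors through two rounds of stochastic domination and concentration.

We give a simpler proof in which this number never appears. A quick re-infection needs only one neighbor to receive the infection and hand it back. Given the recovery time of the vertex, these round trips are independent, so the probability that none occurs is an explicit product. The same proof shows that $K>1/\alpha$ re-infections suffice.

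## I. Introduction

Highly connected individuals are natural targets for vaccination, but the contact network that would reveal them is seldom known. Sridhar and Ghosh [1] showed that in the SIS model they can be found without learning the network. Their test flags a vertex when each of its first $K$ recoveries is followed by a new infection within a short time $h$. With high probability it classifies every sufficiently often infected vertex correctly, and the observation window it needs does not grow with $n$.

The substantial part of their proof is that a high-degree vertex $v$ passes the test [1, Lemmas III.1 and III.2]. It has two stages. The first shows that many neighbors are infected when $v$ recovers. It splits the neighborhood by initial state, compares each part with a binomial variable, truncates the infectious period, and applies Hoeffding's inequality. The second uses another binomial comparison, and Hoeffding's inequality again, to count the neighbors that stay infected until $v$ is re-infected. It then compares the re-infection time with an exponential variable. This last step is delicate, because the count is itself defined through the re-infection time.

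In this paper, we replace both stages by one exact computation. Suppose that $v$ is infected at time $0$ and recovers at time $\tau$. Consider a neighbor $u$ that has a contact with $v$ before $\tau$, has another within time $h$ after $\tau$, and does not recover during $[0,\tau+h]$. Then $v$ is re-infected by time $\tau+h$, whatever happens elsewhere. Given $\tau$, the probability that no neighbor does this is

$$
\bigl(1-f(\tau)f(h)\bigr)^{\deg(v)},\qquad\text{where } f(t):=(1-e^{-\beta t})\,e^{-\gamma t} \tag{I.1}
$$

and $\beta,\gamma$ are the infection and recovery rates. Since $f(h)\sim\beta h$ as $h\to0$, this probability vanishes when $h\deg(v)\to\infty$. We thereby recover both theorems of [1], for the same estimator and under the same assumptions, and with a wider range of $K$.

*Related work.* The closest work is [1], which contains the only earlier proof of these theorems that we know of. The estimator and the idea that a large neighborhood echoes the infection back to its center are due to [1]. So are the short arguments for low-degree vertices and for the length of the window, which we reprove in essentially the same way. Our contribution is the treatment of high-degree vertices. The corresponding problem without recoveries was studied in [2], [3].

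We use the standard graphical construction of Harris [4], [5]. Re-infection of the center of a star by its leaves is a classical tool for proving survival of the SIS process; see, e.g., [6]–[9]. In particular, Mountford, Valesin and Yao [8, Lemma 3.1] use the outward half of our round trip, in which a leaf receives a transmission and does not recover. They then count such leaves by a concentration inequality. Putting the return transmission into the same event is what makes counting unnecessary here. No estimate from these papers is used below.

*Notation.* The graph $G=(V,E)$ is simple and has $n$ vertices. Asymptotic notation refers to $n\to\infty$, and logarithms are natural.

*Organization.* Section II gives the model, the theorems and the algorithm. Section III contains the proofs, and Section IV concludes.

## II. Definitions and main results

### A. The SIS model

Fix $\beta,\gamma>0$. The SIS process on $G$ is the Markov chain in which an infected vertex recovers at rate $\gamma$, and a susceptible vertex is infected at rate $\beta$ times its number of infected neighbors.

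We build it from independent Poisson clocks, one of rate $\gamma$ at each vertex and one of rate $\beta$ at each edge.

- When a vertex rings, it becomes or remains susceptible.
- When an edge with an infected endpoint rings, both endpoints become or remain infected.

These rules give exactly the rates above. Almost surely, no two clocks ring together. We write $\mathcal F_t$ for the history up to time $t$.

The following assumptions are those of [1].

**Assumption II.1.** The initial state is arbitrary. The observer sees the infection and recovery times of all vertices during $[0,T]$, and does not know $G$, $\beta$ or $\gamma$.

**Assumption II.2.** Fix $\alpha\in(0,1)$ and a positive integer $m$. At most $m$ vertices are *high-degree*, meaning that their degree is at least $n^\alpha$. The others are *low-degree*, meaning that their degree is at most $d$, where $d=n^{o(1)}$.

Let $I_k(v)$ and $S_k(v)$ be the start and end of the $k$th infectious period of $v$. Both are $\infty$ if there is no such period. The set of vertices infected more than $K$ times in $[0,T]$ is

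$$
V_K(T):=\{v: I_{K+1}(v)\le T\}.
$$

### B. Estimating high-degree vertices

In both theorems, $\widehat{\mathrm{HD}}$ is the output of Algorithm 1 below, which has parameters $K$ and $h$.

**Theorem II.3.** *Fix an integer $K>1/\alpha$ and a number $\theta\in(1/K,\alpha)$, and set $h=n^{-\theta}$. With probability $1-o(1)$, simultaneously for all $T>0$,*

$$
\widehat{\mathrm{HD}}=\{v\in V_K(T):\deg(v)\ge n^\alpha\}.
$$

Taking $K>2/\alpha$ and $\theta=\alpha/2$ gives the main theorem of Sridhar and Ghosh [1, Theorem II.3], with their threshold. For such $K$ one may also take $\theta=2/K$, and then the algorithm needs no further knowledge of $\alpha$.

The second theorem bounds the time needed to detect a high-degree vertex that the epidemic has reached.

**Theorem II.4.** *Let $K$ and $h$ be as in Theorem II.3, fix $\delta\in(0,1)$, and suppose that*

$$
T\ge 2+\frac2\gamma\log\frac{2^{K+1}}{\delta}. \tag{II.1}
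$$

*For all sufficiently large $n$, every high-degree vertex $v$ with $\mathbb P(I_1(v)\le1)>0$ satisfies*

$$
\mathbb P\bigl(v\in\widehat{\mathrm{HD}}\mid I_1(v)\le1\bigr)\ge1-\delta .
$$

For $K=\lceil3/\alpha\rceil$ and $\delta\le1/2$, the right side of (II.1) is at most $(3+12/\gamma)\,\alpha^{-1}\log(1/\delta)$. This is the window $T=\Omega(\alpha^{-1}\log(1/\delta))$ of [1, Theorem II.4].

**Remark II.5** (Growing $K$). As in [1], we treat $K$ as a constant. If $K>1/\alpha$ varies with $n$, run the algorithm with $K_0=\lfloor1/\alpha\rfloor+1$ and intersect its output with $V_K(T)$. Since $V_K(T)\subseteq V_{K_0}(T)$, the conclusion of Theorem II.3 holds for the resulting set.

### C. The estimation algorithm

The $k$th *re-infection time* of $v$ is $W_k(v):=I_{k+1}(v)-S_k(v)$. We set $W_k(v):=\infty$ if $I_{k+1}(v)=\infty$.

> **Algorithm 1** (Sridhar and Ghosh [1]).
>
> *Input:* the observations in $[0,T]$, an integer $K$, and a threshold $h>0$.
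>
> 1. For each $v\in V_K(T)$, compute $R_K(v):=\max_{1\le k\le K}W_k(v)$.
> 2. Return $\widehat{\mathrm{HD}}:=\{v\in V_K(T):R_K(v)\le h\}$.

In the analysis the process runs for all time, so $R_K(v)$ is defined for every vertex and does not depend on $T$.

## III. Analysis of round trips: Proofs of Theorems II.3 and II.4

We omit the argument $v$ when the vertex is clear. Recall from (I.1) that $f(t)=(1-e^{-\beta t})e^{-\gamma t}$. This is the probability that, in an interval of length $t$, a given edge rings and a given vertex does not.

### A. A single re-infection

One lemma handles both kinds of vertices.

**Lemma III.1.** *Start the process from any state in which $v$ is infected, and let $\tau\sim\mathrm{Exp}(\gamma)$ be the first time $v$ rings. For every $h>0$,*

$$
1-\mathbb E\,e^{-\deg(v)f(\tau)f(h)}\;\le\;\mathbb P(W_1\le h)\;\le\;\beta h\deg(v).
$$

*Proof.* The vertex $v$ is infected on $[0,\tau)$ and recovers at $\tau$. Condition on $\tau$. All other clocks remain independent Poisson processes.

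If $W_1\le h$, then some edge at $v$ rings in $(\tau,\tau+h]$. This has probability at most $\beta h\deg(v)$, which gives the upper bound.

Say that a neighbor $u$ makes a *round trip* if, in each of the intervals $(0,\tau)$ and $(\tau,\tau+h]$, the edge $uv$ rings and the vertex $u$ does not. In that case $u$ is infected just after the first ring of $uv$, whatever its earlier state, and it stays infected through time $\tau+h$. The ring of $uv$ in $(\tau,\tau+h]$ then re-infects $v$, unless $v$ has been re-infected already. So a single round trip forces $W_1\le h$.

Each neighbor makes a round trip with probability $f(\tau)f(h)$. These events are independent, since distinct neighbors use distinct clocks. Therefore

$$
\mathbb P(W_1>h\mid\tau)\le\bigl(1-f(\tau)f(h)\bigr)^{\deg(v)}\le e^{-\deg(v)f(\tau)f(h)} .
$$

Taking expectations gives the lower bound. ∎

### B. Repeated re-infections: Proof of Theorem II.3

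Let $\varepsilon_n:=\mathbb E\,e^{-n^\alpha f(h)f(\tau)}$. We have $n^\alpha f(h)\sim\beta n^{\alpha-\theta}\to\infty$, and $f(\tau)$ is a positive random variable whose law does not depend on $n$. Hence $\varepsilon_n\to0$ by bounded convergence.

The event $\{I_1<\infty,\ W_1\le h,\dots,W_{k-1}\le h\}$ belongs to $\mathcal F_{I_k}$ and implies $I_k<\infty$. On this event, the strong Markov property shows that the bounds of Lemma III.1 apply to $\mathbb P(W_k\le h\mid\mathcal F_{I_k})$. Multiplying them for $k=1,\dots,K$ gives, on $\{I_1<\infty\}$,

$$
\mathbb P(R_K>h\mid\mathcal F_{I_1})\le 1-(1-\varepsilon_n)^K\le K\varepsilon_n\qquad\text{if }\deg(v)\ge n^\alpha, \tag{III.1}
$$

$$
\mathbb P(R_K\le h\mid\mathcal F_{I_1})\le(\beta dh)^K\qquad\text{if }\deg(v)\le d. \tag{III.2}
$$

If the algorithm errs for some $T$, then some vertex with $I_1<\infty$ is either high-degree with $R_K>h$ or low-degree with $R_K\le h$. By a union bound, this has probability at most

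$$
mK\varepsilon_n+n(\beta dh)^K=o(1)+n^{1-K\theta+o(1)},
$$

which tends to $0$ because $K\theta>1$. ∎

### C. The observation window: Proof of Theorem II.4

Condition throughout on the event $\{I_1\le1\}\in\mathcal F_{I_1}$. Let $X$ be the total length of the first $K$ infectious periods of $v$, where a period that never begins has length $0$. Given the past, a period that does begin has an $\mathrm{Exp}(\gamma)$ length. Since $\mathbb E\,e^{\gamma\tau/2}=2$, successive conditioning gives $\mathbb E\,e^{\gamma X/2}\le2^K$.

Take $n$ large enough that $Kh\le1$ and $K\varepsilon_n\le\delta/2$. If $R_K\le h$ and $X\le T-2$, then

$$
I_{K+1}\le I_1+X+Kh\le T,
$$

and so $v\in\widehat{\mathrm{HD}}$. By (III.1), Markov's inequality and (II.1),

$$
\mathbb P\bigl(v\notin\widehat{\mathrm{HD}}\bigr)\le K\varepsilon_n+2^Ke^{-\gamma(T-2)/2}\le\delta .\qquad∎
$$

## IV. Conclusion

The guarantees of Sridhar and Ghosh follow from one event per neighbor: the infection crosses the edge to that neighbor and comes back. The event is defined by two clocks and does not refer to the state of the epidemic. This is why the proof needs no control on the number of infected neighbors or on the rest of the graph. The two requirements on the threshold, $hn^\alpha\to\infty$ and $n(dh)^K\to0$, can both be met whenever $K>1/\alpha$. We leave open whether an estimator that compares the trajectories of different vertices can manage with fewer re-infections.
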